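\documentclass[12pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\var}{\operatorname{var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title[The error bound for additive models]{A short proof of a corrected
error bound for additive models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hegland and Pestov stated a bound $\gamma^m|f|_m^2$ for the mean square
error of approximating a function of independent variables by sums of
functions of fewer than $m$ variables. The bound is false as stated, even
on the cube. We prove two corrected forms by one short induction on the
number of variables. The first keeps the seminorm and replaces $\gamma$ by
the Poincar\'e constant, and the second keeps $\gamma$ and changes the
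seminorm. For identically distributed variables both constants are optimal
for every $m$, and the original bound holds in all dimensions only in the
Gaussian case.
\end{abstract}

\maketitle

\section{Introduction}

This note is about the error made when a function $f$ of $n$ independent
random variables is replaced by an additive model
\[
 f_{\mathrm{add}}(x)=\sum_{|S|<m}f_S(x_S),
\]
where $S$ runs over subsets of $\{1,\dots,n\}$ and $x_S=(x_i)_{i\in S}$.
Let $R_mf$ be the residual of the least squares fit, and let
$\partial_S=\prod_{i\in S}\partial/\partial x_i$. The main theorem of
Hegland and Pestov \cite[Theorem 3.3]{HP} asserts that
\begin{equation}\label{HP}
 E((R_mf)^2)\le\gamma^m|f|_m^2,\qquad
 |f|_m^2=\sup_x\sum_{|S|=m}(\partial_Sf(x))^2 .
\end{equation}
The constant $\gamma$, recalled below, is the common variance when the
variables are identically distributed. An error of order $n^{-m/2}$ is then
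deduced for functions with $|f|_m^2\le L_m^2/n^m$.

Our aim is to make the proof as simple as possible. However,
\emph{inequality \eqref{HP} is false as stated}, so we cannot prove it
verbatim. Section \ref{basic} gives a counterexample with $n=2$ and $m=1$,
and locates the faulty step. What we prove in Section \ref{best} is a single
inequality, Theorem \ref{main}, which repairs \eqref{HP} in two ways. One
may keep $|f|_m$ and replace $\gamma$ by the largest Poincar\'e constant $C$
of the marginals. Or one may keep $\gamma$, for arbitrary marginals, and
change the way the supremum is taken.

No strength is lost in this repair. For identically distributed variables,
$C^m$ is exactly the best dimension-free constant for the seminorm $|f|_m$
(Theorem \ref{sharp}). Thus, for every common marginal for which \eqref{HP}
is true in all dimensions, our proof gives it with the stated constant.
Section \ref{examples} treats the Gaussian and uniform distributions, and a
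distribution for which even the rate $n^{-m/2}$ fails.

The bound with $C^m$ can be assembled from earlier work, and the shortest
route we know there has three stages. One expands $f$ into its $2^n$
orthogonal ANOVA components \cite{Hoe,ES}. One then counts multiplicities to
bound the tail of the expansion by a sum of superset importances \cite{LO};
this is the higher order Efron--Stein inequality, cf.\ \cite{BGS,BH}.
Finally, one bounds each summand by an iterated Poincar\'e inequality, as
Roustant, Fruth, Iooss and Kuhnt do in \cite{RFIK}. See also \cite{Owe} for
the cube and \cite{HL} for Boolean and Gaussian versions. The proof here
uses only the splitting of a function into its mean and its fluctuation in
the last variable. It needs no ANOVA expansion, no counting and no
differentiation under an integral sign.

For $m=1$ our induction is the classical tensorisation of the Poincar\'e
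inequality \cite{Led}, and the same splitting is familiar from the proof of
Bonami's lemma in \cite{OD}. The simplification comes from letting $m$ vary
in the induction. Theorem \ref{sharp} is a higher order relative of the
theorem of Gozlan, Roberto and Samson \cite{GRS} that dimension-free
concentration implies a Poincar\'e inequality. As they do, we build test
functions from sums $\sum_ju(x_j)$.

\section{Guiding observations}\label{basic}

\subsection{Variances and the constant $\gamma$}
Let $x_i$ have distribution $\mu_i$ on an open interval
$I_i\subseteq\R$, with distribution function $F_i$ and variance
$\sigma_i^2$. For a function $g$ on $I_i$ write
\[
 \var_i g=\frac12\iint(g(s)-g(t))^2\,d\mu_i(s)\,d\mu_i(t)\in[0,\infty].
\]
The constant in \eqref{HP} is
\[
 \gamma=\iint\max_iG_i(s,t)\,ds\,dt,\qquad
 G_i(s,t)=F_i(\min(s,t))\bigl(1-F_i(\max(s,t))\bigr).
\]
If $g\in C^1(I_i)$ and $x<y$, the Cauchy--Schwarz inequality gives
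\[
 (g(y)-g(x))^2\le\int_x^y\!\!\int_x^y g'(t)^2\,ds\,dt .
\]
Integrating over $\{x<y\}$ against $\mu_i\otimes\mu_i$, we obtain the
classical inequality (cf.\ \cite{Che,Cac})
\begin{equation}\label{weight}
 \var_i g\le\int g'(t)^2w_i(t)\,dt,\qquad w_i(t)=\int G_i(s,t)\,ds .
\end{equation}
Equality holds for $g(t)=t$, so $\int w_i=\sigma_i^2$. Hence
$\gamma\ge\max_i\sigma_i^2$, with equality for identically distributed
variables.

\subsection{A counterexample in two variables}
Let $x_i=\beta_i+\delta z_i$ for $i=1,2$, where the $\beta_i$ are uniform on
$\{0,1\}$, the $z_i$ are standard normal, and all four are independent. Each
$x_i$ has a smooth positive density, and $\gamma=\frac14+\delta^2$. The
smooth function $f=(x_1^2+x_2^2+\delta^2)^{1/2}$ has $|f|_1\le1$. As
$\delta\to0$,
\[
 E((R_1f)^2)=\var f\longrightarrow\var\sqrt{\beta_1+\beta_2}
 =\frac{5-2\sqrt2}{8}>0.27 .
\]
So \eqref{HP} fails for small $\delta$.

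The proof in \cite{HP} expresses the error as a sum over $S$ of integrals
over $s,t\in\R^m$, and bounds the sum of the derivative terms by $|f|_m^2$.
But the same vector $t$ is placed in different coordinates for different
$S$. The derivatives are therefore evaluated at different points, and
$|f|_m$ does not control their sum. A seminorm which does is
\[
 [f]_m^2=\sup_{t\in\R^m}\sum_{|S|=m}E\bigl((\partial_Sf)^2\mid x_S=t\bigr).
\]
Here the variables outside $S$ are integrated out, and a term is zero if
$t\notin\prod_{i\in S}I_i$.

\subsection{Our assumptions}
Let $\mu=\mu_1\otimes\dots\otimes\mu_n$ on $\Omega=I_1\times\dots\times I_n$.
The symbols $E$ and $\norm\cdot$ denote expectation and $L_2$-norm for
$\mu$. In bounds of order $m$ we assume that $f\in L_2$ and that the
derivatives $\partial_Sf$ with $|S|\le m$ exist and are continuous on
$\Omega$.

Call a $\sigma$-finite measure $\nu_i$ on $I_i$ \emph{admissible} if
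\begin{equation}\label{adm}
 \var_i g\le\int g'^2\,d\nu_i\qquad\text{for all }g\in C^1(I_i).
\end{equation}
By \eqref{weight}, $w_i(t)\,dt$ is admissible when $\sigma_i<\infty$. The
\emph{Poincar\'e constant} $C_i$ is the least number for which $C_i\mu_i$ is
admissible, or $\infty$ if there is none. Put $C=\max_iC_i$.

\section{Best approximations with additive functions}\label{best}

\subsection{Independent random variables}
Let $E_i$ integrate out $x_i$, and let $D_i=I-E_i$. These are commuting
orthogonal projections of $L_2$. With $D_S=\prod_{i\in S}D_i$, the
approximation and remainder operators of \cite{HP} are
\[
 P_k=\sum_{|S|\le k}D_S\prod_{j\notin S}E_j,\qquad
 R_m=\sum_{|S|=m}D_S\prod_{j\notin S,\ j>\min S}E_j\quad(m\ge1).
\]
Set $P_{-1}=0$ and $R_0=I$. A prime will mark the corresponding object
formed from the first $n-1$ variables. Separating the sets $S$ which omit
$n$ from those which contain it gives
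\begin{equation}\label{rec}
 R_m=E_nR'_m+D_nR'_{m-1}\qquad(m\ge1).
\end{equation}

We first confirm that $R_mf$ is the least squares residual. This is
classical, and the proof of the error bound does not use it. Let $L_{2,k}$
consist of those elements of $L_2$ which are sums of functions of at most
$k$ variables each.

\begin{theorem}\label{proj}
For $m\ge1$, the operator $I-R_m$ equals $P_{m-1}$ and is the orthogonal
projection onto $L_{2,m-1}$.
\end{theorem}

\begin{proof}
As in \eqref{rec}, $P_{m-1}=E_nP'_{m-1}+D_nP'_{m-2}$. Since $E_n+D_n=I$,
induction from the trivial cases $n=0$ and $m=0$ gives $P_{m-1}+R_m=I$.
Clearly $P_{m-1}f\in L_{2,m-1}$. If $g\in L_{2,m-1}$ and $|S|=m$, then
$D_Sg=0$, because it is an average of mixed differences of $g$ in $m$
distinct variables. So $R_mg=0$. As $R_m$ is self-adjoint, $R_mf$ is
orthogonal to $g$.
\end{proof}

We come to the main inequality. Given admissible $\nu_1,\dots,\nu_n$, let
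$\lambda_S$ be the product measure with factors $\nu_i$ for $i\in S$ and
$\mu_i$ for $i\notin S$.

\begin{theorem}\label{main}
For every $m\ge0$,
\[
 \norm{R_mf}^2\le\sum_{|S|=m}\int(\partial_Sf)^2\,d\lambda_S .
\]
\end{theorem}

\begin{proof}
We use induction on $n$, for all $m$ at once. For $m=0$ both sides equal
$\norm f^2$, and for $m>n$ both vanish. This covers $n=0$.

Let $1\le m\le n$ and write $f_t=f(\cdot,t)$, which is square integrable
for $\mu_n$-almost every $t$. The two terms of \eqref{rec} have orthogonal
ranges, $E_n$ is a contraction, and $\norm{D_nh}^2=E\var_nh$. Hence
\[
 \norm{R_mf}^2\le\int\norm{R'_mf_t}^2\,d\mu_n(t)
 +\frac12\iint\norm{R'_{m-1}(f_s-f_t)}^2\,d\mu_n(s)\,d\mu_n(t).
\]
Apply the induction hypothesis to $f_t$ and to $f_s-f_t$. By Tonelli's
theorem the right side is at most
\[
 \sum_{|S|=m,\ n\notin S}\int(\partial_Sf)^2\,d\lambda_S
 +\sum_{|T|=m-1,\ n\notin T}\int\var_n(\partial_Tf)\,d\lambda'_T .
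\]
By \eqref{adm}, the term indexed by $T$ is at most
$\int(\partial_Sf)^2\,d\lambda_S$ with $S=T\cup\{n\}$. These are exactly the
terms missing from the first sum.
\end{proof}

The corrected forms of \eqref{HP} are now a matter of choosing $\nu_i$.

\begin{corollary}\label{cor}
Let $1\le m\le n$. If $C<\infty$, then
\begin{equation}\label{A}
 \norm{R_mf}^2\le C^m\,E\sum_{|S|=m}(\partial_Sf)^2\le C^m|f|_m^2 .
\end{equation}
If $\gamma<\infty$, then
\begin{equation}\label{B}
 \norm{R_mf}^2\le\gamma^m[f]_m^2
 \le\gamma^m\sum_{|S|=m}\sup_x(\partial_Sf(x))^2 .
\end{equation}
\end{corollary}

\begin{proof}
For \eqref{A}, take $\nu_i=C\mu_i$, so that $\lambda_S=C^m\mu$. For
\eqref{B}, take $d\nu_i=w(t)\,dt$ on $I_i$, where
$w(t)=\int\max_iG_i(s,t)\,ds$. This is admissible by \eqref{weight}, and
$\int w=\gamma$. The bound of Theorem \ref{main} becomes
\[
 \int_{\R^m}\sum_{|S|=m}E\bigl((\partial_Sf)^2\mid x_S=t\bigr)\,
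 w(t_1)\cdots w(t_m)\,dt\le\gamma^m[f]_m^2 .
\]
The second inequality in \eqref{B} holds term by term.
\end{proof}

In particular, $|f|_m^2\le L_m^2/n^m$ implies
$\norm{R_mf}\le L_m(C/n)^{m/2}$, which is the rate claimed in \cite{HP}.
Also, \eqref{B} gives \eqref{HP} itself when $m=n$, and whenever the
functions $|\partial_Sf|$ with $|S|=m$ attain their maxima at a common
point.

\subsection{Quasi-independent random variables}
Suppose that the true distribution $Q$ of $x$ has marginals $\mu_i$ and is
equivalent to their product $\mu$. Continue to form $R_m$ from $\mu$, and
put $A=\norm{dQ/d\mu}_\infty$ and $B=\norm{d\mu/dQ}_\infty$. The following
statement takes the place of \cite[Theorems 3.4 and 3.5]{HP}.

\begin{theorem}
If $A<\infty$, then \eqref{A} and \eqref{B} hold for $\int(R_mf)^2\,dQ$
with their right sides multiplied by $A$. If also $B<\infty$, then
\[
 \int(R_mf)^2\,dQ\le AB\int(f-g)^2\,dQ\qquad\text{for all }g\in L_{2,m-1}.
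\]
\end{theorem}

\begin{proof}
We have $\int(R_mf)^2\,dQ\le A\norm{R_mf}^2$. Now use Corollary \ref{cor}
for the first claim. For the second, Theorem \ref{proj} gives
$\norm{R_mf}^2\le\norm{f-g}^2\le B\int(f-g)^2\,dQ$.
\end{proof}

\subsection{The best constants}\label{constants}
The error bounds are now proved, and it remains to see that they cannot be
improved. Let the variables be independent with a common distribution $q$,
not a point mass, on an interval $I_1$. Then $\gamma$ is the variance of $q$
and $C\in(0,\infty]$ is its Poincar\'e constant.

If $\gamma<\infty$, the function $\prod_{i\le m}(x_i-Ex_i)$ gives equality
throughout \eqref{B}. For \eqref{A}, put
\[
 K_{m,n}=\sup\{\norm{R_mf}^2:\ |f|_m\le1\}.
\]

\begin{theorem}\label{sharp}
For every $m\ge1$, we have
$\lim_{n\to\infty}K_{m,n}=\sup_nK_{m,n}=C^m$. This includes the case
$C=\infty$.
\end{theorem}

\begin{proof}
By \eqref{A}, $K_{m,n}\le C^m$. For the converse fix $b>1/C$ and $\e>0$.
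Some $g\in C^1(I_1)$ satisfies $\int g'^2\,dq<b\var g$. Multiply $g'$ by a
continuous cutoff with compact support in $I_1$ and take a primitive. By
Fatou's lemma, the strict inequality survives when the cutoff is large
enough. After mollifying and normalising, we get a smooth $u$ on $\R$, with
$u'$ compactly supported, such that
\[
 Eu=0,\qquad Eu^2=1,\qquad Ev\le b,\qquad\text{where }v=u'^2 .
\]
Define
\begin{equation}\label{test}
 \phi=\exp\Bigl(\frac{\ii\e u}{\sqrt n}-\frac{mv}{2bn}\Bigr),\qquad
 \Phi(x)=\prod_{j=1}^n\phi(x_j),\qquad
 f=\operatorname{Re}(\ii^{-m}\Phi).
\end{equation}
All error terms below are uniform in $x$ as $n\to\infty$.

To bound the seminorm, put $r=\frac1n\sum_jv(x_j)$, which lies in
$[0,\sup v]$. We have $|\Phi|^2=e^{-mr/b}$ and
$|\phi'/\phi|^2=\e^2v/n+O(n^{-2})$. Therefore
\[
 \sum_{|S|=m}(\partial_Sf)^2
 \le\frac{|\Phi|^2}{m!}
 \Bigl(\sum_j\Bigl|\frac{\phi'(x_j)}{\phi(x_j)}\Bigr|^2\Bigr)^m
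 =\frac{(\e^2re^{-r/b})^m}{m!}+O(n^{-1}).
\]
Since $re^{-r/b}\le b/e$, it follows that
\begin{equation}\label{upper}
 \limsup_n|f|_m^2\le\frac{\e^{2m}b^me^{-m}}{m!}.
\end{equation}

To bound the error from below, let $h=\sum_{|S|=m}\prod_{j\in S}u(x_j)$.
Then $\norm h^2=\binom nm$, and $h$ is orthogonal to $P_{m-1}f$. Hence
\[
 \norm{R_mf}\ge\frac{E(fh)}{\norm h}
 =\binom nm^{1/2}\operatorname{Re}
 \bigl(\ii^{-m}(E(\phi u))^m(E\phi)^{n-m}\bigr).
\]
Expanding the exponential gives
\[
 E(\phi u)=\frac{\ii\e}{\sqrt n}+O(n^{-1}),\qquad
 E\phi=1-\frac{\e^2+m\,Ev/b}{2n}+O(n^{-3/2}).
\]
As $Ev\le b$, we conclude that
\begin{equation}\label{lower}
 \liminf_n\norm{R_mf}^2\ge\frac{\e^{2m}e^{-\e^2-m}}{m!}.
\end{equation}
By \eqref{upper} and \eqref{lower},
$\liminf_nK_{m,n}\ge e^{-\e^2}b^{-m}$. Let $\e\to0$ and $b\to1/C$.
\end{proof}

The same computation shows that the functions \eqref{test} have $|f|_k$
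bounded independently of $n$ for each fixed $k$. Thus for large $n$ the
function $n^{-m/2}f$ has $k$th seminorm at most $n^{-k/2}$ for all $k<m$.
The lower order smoothness conditions of \cite{HP} therefore do not rescue
\eqref{HP}.

\section{Examples}\label{examples}

\subsection{Example 1: Gaussian variables}
Integrating $G_i$ in $s$ gives
$w_i(t)=\int_{(t,\infty)}(y-Ex_i)\,d\mu_i(y)$. For a Gaussian density $p_i$
this equals $\sigma_i^2p_i(t)$. So \eqref{weight} gives
$C\le\max_i\sigma_i^2\le\gamma$, and \eqref{A} proves \eqref{HP} exactly as
stated. For standard normal variables $\gamma=1$; the value $0.516$ given
in \cite{HP} is ruled out by $f=x_1$.

Conversely, let $q$ be a common marginal with $0<\gamma<\infty$, and suppose
that \eqref{HP} holds for one value of $m$ and all $n$. Theorem \ref{sharp}
gives $C\le\gamma$. This forces $q$ to be Gaussian, by a theorem of Borovkov
and Utev \cite{BU} whose proof is short enough to recall.

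Centre $q$, and apply $\var g\le\gamma Eg'^2$ to $g(t)=t+\delta h(t)$ with
$h(t)=\sin\xi t$ or $\cos\xi t$. Equality holds at $\delta=0$, so the terms
linear in $\delta$ agree: $E(x_1h(x_1))=\gamma Eh'(x_1)$. The characteristic
function $\psi$ of $q$ thus satisfies $\psi'(\xi)=-\gamma\xi\psi(\xi)$, and
$q$ is Gaussian.

\subsection{Example 2: the cube}
For the uniform distribution on $(-1,1)$ we have $\gamma=1/3$, whereas
$C=4/\pi^2$ by Wirtinger's inequality (see \cite[Theorem 1]{Owe}). So
\eqref{HP} fails on the cube for every $m$ once $n$ is large, and the best
dimension-free bound is
\[
 \norm{R_mf}^2\le(4/\pi^2)^m|f|_m^2 .
\]

The estimate given in \cite[Section 4.1]{HP} for
$f=\exp(-\sum_ix_i^2/n)$ is nevertheless correct. Here
$(\partial_Sf)^2\le(2/n)^{2m}$ for $|S|=m$, and \eqref{B} yields
\[
 \norm{R_mf}^2\le\frac1{3^m}\binom nm\Bigl(\frac2n\Bigr)^{2m}
 \le\frac{4^m}{3^m\,m!\,n^m}.
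\]

\subsection{Example 3: two clusters}
Let $q$ be uniform on $(0,1)\cup(2,3)$, regarded as a measure on $(0,3)$.
Then $\gamma$ is finite. A smooth function equal to $0$ on the first
interval and to $1$ on the second shows that $C=\infty$. By Theorem
\ref{sharp}, there are functions $f_n$ with $|f_n|_m^2\le n^{-m}$ and
$n^{m/2}\norm{R_mf_n}\to\infty$. So the rate $n^{-m/2}$ itself fails for
this bounded density, although \eqref{B} still applies.

\section{Conclusion}
The error estimate for additive models follows from the recursion
\eqref{rec} and a variance inequality in one variable. With the seminorm of
Hegland and Pestov, the correct dimension-free constant is the $m$th power
of the Poincar\'e constant. For identically distributed variables, their
rate holds precisely when that constant is finite, and their constant
$\gamma^m$ is valid in all dimensions precisely in the Gaussian case. For
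general marginals, $\gamma^m$ is valid with the seminorm $[f]_m$.

\end{document}
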